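# Logarithmically Slow Annealing in the Sherrington–Kirkpatrick Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heat-bath dynamics of the zero-field Gaussian Sherrington–Kirkpatrick model from a random configuration, taking the thermodynamic limit at fixed duration $t$. We prove that every continuous monotone cooling into the spin-glass phase lags behind equilibrium by an inverse power of $\ln t$. In each fixed interval of temperatures crossed below $T_c$, the excess free energy per spin is somewhere at least $(\ln t)^{-2-o(1)}$. The same bound holds for the area between the dynamical and equilibrium energy curves. At all temperatures of the interval, except for a set whose measure vanishes as $t\to\infty$, the excess is at least $(\ln t)^{-12-o(1)}$. No hypothesis on the structure of aging is made. The proof shows that the states visited near equilibrium can be rearranged only in a stretched exponential time, while any change of temperature forces them to rearrange. The results are lower bounds only.

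## I. INTRODUCTION

In Cugliandolo–Kurchan theory, full replica symmetry breaking (FRSB) corresponds to aging on a continuum of time scales [1]. The theory predicts the limits of one-time quantities but not the rate at which they are approached. Rizzo [2] assumed that off-equilibrium dynamics is described by a suitable replica solution, and observed that the effective parameter exponent reaches one at the temperature $T_*$ where the FRSB branch appears. He inferred that power laws should give way to logarithms at and below $T_*$. The analogy is with the $A_3$ singularity of mode-coupling theory, where the decay is $1/\ln^2t$ [3]. Recent solutions of mixed spherical models also assume an asymptotic form of aging and leave the rate open [4].

The Sherrington–Kirkpatrick (SK) model is the natural place to ask whether FRSB forces logarithms, since it is FRSB at every temperature below $T_c=1$ [5]. For slow cooling the question is an old one. Grest, Soukoulis and Levin reported a logarithmic dependence on the cooling rate in spin-glass simulations [6]. Huse and Fisher argued that such laws are generic in frustrated systems, invoking activation over barriers [7].

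The rigorous results known to us do not decide it.

Exponentially slow mixing [8] concerns specially chosen initial states. The obstruction to sampling in [9] concerns closeness to the Gibbs measure in Wasserstein distance, and does not bound the free energy density. Overlap-gap methods [10] give no barrier in the SK model. In fact message passing reaches the ground state energy [11], and under the full-support hypothesis it reaches accuracy $\epsilon$ with $O(1/\epsilon)$ matrix–vector products [12]. Guarantees for annealing as a sampler concern the high-temperature phase [13].

We prove the following, for $N\to\infty$ at fixed duration:

- Following equilibrium to within $\epsilon$ across an interval of low temperatures takes at least $\exp(\epsilon^{-1/2+o(1)})$ sweeps, whatever the schedule.
- Under continuous monotone cooling, the lag is at least a fixed inverse power of $\ln t$ at nearly every temperature of such an interval.
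- If the system is very close to equilibrium and the inverse temperature is shifted by a small $\Delta$, returning equally close takes at least $\exp(\Delta^{-1+o(1)})$ sweeps.

Two effects are responsible. First, each further level of the hierarchy of states doubles the time needed for a rearrangement. This is a quantitative form of hierarchically constrained relaxation and dynamic ultrametricity [14]. Second, even the lowest levels of the hierarchy determine the temperature. This is a dynamical counterpart of temperature chaos, which was predicted for the SK model in [15] and proved for generic mixed models in [16].

Section II states the results and derives them from a single theorem. Section III studies the temperature dependence of the Parisi solution. Section IV attaches Thouless–Anderson–Palmer (TAP) states to the trajectory, and Section V represents them by a single-site process. Section VI completes the proof, and Section VII concludes.

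## II. THE LAG BEHIND EQUILIBRIUM

### A. The model

Let $J$ be a symmetric Gaussian matrix with independent entries of variance $1/N$ above the diagonal and $2/N$ on it. Put $H(\sigma)=\frac12\sigma\cdot J\sigma$, so that the physical energy is $-H$. The Gibbs measure on $\{\pm1\}^N$ is $G_\beta\propto e^{\beta H}$. We write $\langle x,y\rangle=x\cdot y/N$ and $\|x\|^2=\langle x,x\rangle$, and $|x|$ for the Euclidean norm.

A *schedule* is a piecewise continuous function $\beta(s)\ge0$. It may depend on $N$ and $J$, but not on the trajectory. The initial configuration is uniform, and spin $i$ flips at rate
$$c_i=\tfrac12\Big[1-\sigma_i\tanh\Big(\beta(s)\sum_{j\ne i}J_{ij}\sigma_j\Big)\Big].$$
A unit of time is one sweep. Let $\mu_s$ be the law of $\sigma(s)$ given $J$, and define
$$f_\beta(\mu)=\frac1N\,\mathrm{KL}(\mu\,|\,G_\beta),\qquad f(s)=f_{\beta(s)}(\mu_s).$$
Thus $f$ is the excess free energy per spin in units of the temperature. We also put $e(s)=\mu_s(H)/N$ and $e_{\rm eq}(\beta)=G_\beta(H)/N$.

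Throughout, $1<\beta_-<\beta_+$ are fixed. The constants $c,C$ depend only on these and on the exponents in the statements. "With high probability" refers to $J$, as $N\to\infty$ with all other parameters fixed.

### B. A speed limit

**Theorem 1.** Let $k>2$. There are $C,\epsilon_0>0$ with the following property. Fix $T,\bar\beta<\infty$ and $0<\epsilon\le\epsilon_1\le\epsilon_0$. With high probability, for every schedule $\beta:[0,T]\to[0,\bar\beta]$ and all $0\le s<s'\le T$, the conditions

- $\beta\in[\beta_-,\beta_+]$ and $f\le\epsilon_1$ throughout $[s,s']$,
- $f(s)\le\epsilon$ and $f(s')\le\epsilon$,
- $s'-s\le\exp(\epsilon_1^{-1/k})$

imply $|\beta(s)-\beta(s')|\le C\epsilon^{1/12}$.

### C. Cooling and temperature shifts

**Theorem 2.** Let $k>2$ and $A>12$. There are $c,t_0>0$ such that for each fixed $t\ge t_0$, with high probability, every continuous nondecreasing schedule with $\beta(0)=0$ and $\beta(t)=\beta_+$ satisfies:

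(a) $f(s)\ge(\ln t)^{-k}$ at some time with $\beta(s)\in[\beta_-,\beta_+]$;

(b) $\int_0^t|e_{\rm eq}(\beta(s))-e(s)|\,d\beta(s)\ge(\ln t)^{-k}$;

(c) the set $\{\beta(s):f(s)\le(\ln t)^{-A}\}\cap[\beta_-,\beta_+]$ has Lebesgue measure at most $(\ln t)^{-c}$.

**Theorem 3.** Let $0<\nu<1$, let $\Delta>0$ be small enough, and fix $T,\bar\beta$. With high probability the following holds for all schedules and times as in Theorem 1. Suppose that $f(s)\le\Delta^{13}$, and that on $(s,s']$ the schedule is constant and equal to $\beta(s)\pm\Delta$, both values lying in $[\beta_-,\beta_+]$. If $s'-s\le\exp(\Delta^{-\nu})$, then $f(s')>\Delta^{13}$.

To deduce these from Theorem 1, recall that the dynamics decreases $f$ at constant temperature. For a continuous monotone schedule this gives
$$df\le(e_{\rm eq}-e)\,d\beta. \tag{1}$$
Lemma 2 below shows that the limiting free energy has a locally Lipschitz derivative for $\beta>1$. By convexity the derivatives at finite $N$ converge locally uniformly. Hence, for $\beta\in[\beta_-,\beta_+]$ and small fixed $h>0$,
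$$f_{\beta\pm h}(\mu)=f_\beta(\mu)\pm h\,[e_{\rm eq}(\beta)-\mu(H)/N]+O(h^2)+o(1).$$
The left side is nonnegative for both signs. Therefore, for large $N$,
$$|e_{\rm eq}(\beta)-\mu(H)/N|\le f_\beta(\mu)/h+Ch,\qquad f_{\beta\pm h}(\mu)\le2f_\beta(\mu)+Ch^2. \tag{2}$$

*Proof of Theorem 2.* If (a) failed, Theorem 1 with $\epsilon=\epsilon_1=(\ln t)^{-k}$ would give $\beta_+-\beta_-\le C\epsilon^{1/12}$, which is false for large $t$. Part (b) follows from (a), (1) and $f(0)=0$.

For (c), choose $1<\nu<A/12$ and put $h=(\ln t)^{-\nu}$, $\epsilon=(\ln t)^{-A}$. Cut $[\beta_-,\beta_+]$ into at most $C/h$ windows of length at most $h$. Suppose $f\le\epsilon$ at two times whose temperatures lie in one window. By (1), (2) and Gronwall's inequality, $f\le\epsilon_1:=Ch^2$ between them. Theorem 1, with an exponent in $(2,2\nu)$, places the two values of $\beta$ within $C\epsilon^{1/12}$ of each other. The set in (c) thus has measure at most $C\epsilon^{1/12}/h$. ∎

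*Proof of Theorem 3.* By (2), $f\le\epsilon_1:=C\Delta^2$ on $[s,s']$. If $f(s')\le\Delta^{13}$, Theorem 1 with $2<k<2/\nu$ gives $\Delta\le C\Delta^{13/12}$, which is false for small $\Delta$. ∎

## III. THE PARISI SOLUTION AS A THERMOMETER

### A. Known facts

Let $\zeta$ be the distribution function of the Parisi measure at $\beta>1$. Put $\gamma=\beta\zeta$ and $\ell_\beta(q)=\int_0^q\gamma$. Let $\phi(q,h)$ solve
$$\phi_q+\tfrac12(\phi_{hh}+\gamma\phi_h^2)=0,\qquad\phi(1,h)=\beta^{-1}\ln2\cosh\beta h .$$
For a Brownian motion $Z$, let $dX=dZ+\gamma\phi_h(q,X)\,dq$ with $X_0=0$. Denote by $\hat M,\alpha,\kappa$ the values of $\phi_h,\phi_{hh},\phi_{hhh}$ along $X$. Itô's formula gives
$$d\hat M=\alpha\,dZ,\qquad d\alpha=\kappa\,dZ-\alpha^2d\ell_\beta . \tag{3}$$
We use the following results.

**(F1)** The limit of $N^{-1}\ln\sum_\sigma e^{\beta H}$ is $P(\beta)=\beta[\phi(0,0)-\frac12\int_0^1q\gamma\,dq]$, and $P'(\beta)=\int_0^1q\gamma\,dq$ [17].

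**(F2)** The function $\phi$ is even and strictly convex in $h$, and $\phi_h\to\pm1$ as $h\to\pm\infty$. Its $h$-derivatives of positive order are bounded, locally uniformly in $\beta$. The function $\Gamma(q)=E\hat M_q^2-q$ vanishes on the support of the Parisi measure. Moreover $\int_0^1(\tilde\zeta-\zeta)\Gamma\,dq\ge0$ for every distribution function $\tilde\zeta$ on $[0,1]$ [18,19].

**(F3)** The support is an interval $[0,q_\beta]$ with $0<q_\beta<1$ [5]. In particular $\gamma(q)>0$ for $q>0$, and $P'(\beta)<\beta/2$.

**(F4)** Put $\phi^*(q,m)=\inf_h[\phi(q,h)-mh]$. For $m\in[-1,1]^N$ and $q=\|m\|^2$, define
$$\mathcal F_\beta(m)=\beta\Big[\frac{H(m)}N+\frac1N\sum_i\phi^*(q,m_i)-\frac12\int_q^1v\gamma(v)\,dv\Big].$$
For each $\eta>0$ there are $\eta'>0$ and an integer $l$ such that, for large $N$ and with probability at least $1-e^{-N}$, every $m$ satisfies
$$\frac1{lN}\ln\sum e^{\beta\sum_jH(\sigma^j)}\le\mathcal F_\beta(m)+\eta .$$
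The sum runs over $l$-tuples for which all $\langle\sigma^j,m\rangle$ and all $\langle\sigma^j,\sigma^{j'}\rangle$, $j\ne j'$, are within $\eta'$ of $q$. This follows from Theorem 1 of Chen, Panchenko and Subag [20] by evaluating their infimum at the Parisi measure.

On the support, (F2) gives the marginality condition $E\alpha^2=1$. Its derivative is $\gamma=E\kappa^2/(2E\alpha^3)$, which is the relation $x=w_2/w_1$ of [2]. The positivity of $E\kappa^2$ will drive the argument of Section VI.

### B. Stability

The first lemma is a quantitative version of the verification argument of [11,18]; see also [21].

**Lemma 1.** Let $Z_u$ be a continuous centered Gaussian process whose increments are independent of the past of a given filtration, with variance $q(u)$ increasing from $0$ to $\bar q\le1$. Build $X$ and $\hat M$ from $Z$, using $q(u)$ as time. Every $[-1,1]$-valued martingale $M$ satisfies
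$$E[M_\infty Z_\infty]+E\phi^*(\bar q,M_\infty)+\tfrac12\int\gamma\,EM^2\,dq\le\phi(0,0)-c\,E(M_\infty-\hat M_\infty)^2, \tag{4}$$
with equality for $M=\hat M$.

*Proof.* Let $Y=Z+\int\gamma M\,dq$. By Itô's formula, $\phi(0,0)$ minus the left side of (4) equals
$$E[\phi(\bar q,Y_\infty)-M_\infty Y_\infty-\phi^*(\bar q,M_\infty)]+\tfrac12\int\gamma\,E(M-\phi_h(q,Y))^2dq .$$
Both terms vanish for $M=\hat M$. Since $\phi_{hh}\le C$, the first is at least $cE(M_\infty-\phi_h(\bar q,Y_\infty))^2$. By Gronwall's inequality, the second is at least $cE(Y_\infty-X_\infty)^2$. ∎

In the rest of this section a tilde refers to a second inverse temperature $\tilde\beta$, and $\Delta=|\beta-\tilde\beta|$. All bounds are uniform on compact subsets of $(1,\infty)$.

**Lemma 2.** We have $\ell_\beta(1)=1$ and $\int_0^1(\ell_\beta-\ell_{\tilde\beta})^2dq\le C\Delta^2$. Consequently $P'$ is locally Lipschitz. Also, for each $q>0$, both $\ell_\beta(q)$ and $\gamma(q)$ are bounded below by a positive constant.

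*Proof.* Use the same Brownian motion on $[0,1]$ at both temperatures, and let $d^2=E(\hat M_1-\tilde M_1)^2$. Apply (4) at each temperature to the optimal martingale of the other, and subtract from the case of equality. Multiply by the inverse temperatures and add. The function $\beta\phi^*(1,\cdot)$ is the binary entropy and cancels, leaving
$$cd^2\le(\beta-\tilde\beta)E[(\hat M_1-\tilde M_1)Z_1]+\tfrac12\int(\beta^2\zeta-\tilde\beta^2\tilde\zeta)(\Gamma-\tilde\Gamma)\,dq .$$
By (F2), $\int(\zeta-\tilde\zeta)(\Gamma-\tilde\Gamma)\le0$. Also $|\Gamma-\tilde\Gamma|\le2d$. Hence $d\le C\Delta$, and (3) gives $\int E(\alpha-\tilde\alpha)^2dq\le C\Delta^2$.

Next, $\ell_\beta=1-E\alpha-\beta\Gamma$ on $[0,1]$. On $[0,q_\beta]$ this follows from (3), $\Gamma=0$ and $E\alpha^2=1$. Beyond $q_\beta$ we have $\gamma=\beta$ and $\alpha=\beta(1-\hat M^2)$, so the two sides have the same derivative. This identity gives the stated bound and $\ell_\beta(1)=1$.

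It follows that $P'=1-\int\ell_\beta$ is locally Lipschitz. Finally $\gamma(q)\ge\ell_\beta(q)\ge\int_0^q\ell_\beta$, and the last quantity is positive and continuous in $\beta$. ∎

Write $\phi_h(q,h)=U(q,\tau)$ with $\tau=\tanh\beta h$.

**Lemma 3.** The function $U(q,\cdot)$ is bounded in every $C^j[-1,1]$, and $U_\tau\ge c$. For each $j$,
$$\|U(q,\cdot)-\tilde U(\tilde q,\cdot)\|_{C^j}\le C_j\big(\Delta+|q-\tilde q|+|\ell_\beta(q)-\ell_{\tilde\beta}(q)|\big). \tag{5}$$
Moreover, for $h\ge0$,
$$c\,\tau(1-\tau^2)\le-\phi_{hhh}\le C\,\tau(1-\tau^2). \tag{6}$$

*Proof.* With $\mathsf D=(1-\tau^2)\partial_\tau=\beta^{-1}\partial_h$, the equation is
$$U_q+\tfrac{\beta^2}2\mathsf D^2U+\beta\gamma\,U\mathsf DU=0,\qquad U(1,\tau)=\tau .$$
Since $\partial_\tau\mathsf D=(\mathsf D-2\tau)\partial_\tau$, the derivative $v=\partial_\tau^jU$ solves an equation of the form
$$v_q+\tfrac{\beta^2}2\mathsf D^2v+c_1\mathsf Dv+c_2v=F. \tag{7}$$
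The coefficients and the source are bounded in terms of $\mathsf DU$ and of derivatives of order less than $j$. For $j=1$ we have $F=0$ and $v(1,\cdot)=1$. In the variable $h$ the equation is uniformly parabolic, and $v$ grows at most exponentially by (F2). The Feynman–Kac formula and induction give the first two claims.

Put $\Lambda=\beta(\ell_\beta-1)-\tilde\beta(\ell_{\tilde\beta}-1)$ and $v=U-\tilde U+\Lambda\,\tilde U\mathsf D\tilde U$. The terms containing $\Lambda'=\beta\gamma-\tilde\beta\tilde\gamma$ cancel in the equation for $v$. Thus $v$ solves (7) with zero terminal value, coefficients bounded in $C^j$, and $\|F\|_{C^j}\le C(\Delta+|\Lambda|)$. Differentiating as before and using Lemma 2 gives $\|v\|_{C^j}\le C\Delta$. The equation also shows that $\tilde U$ is Lipschitz in $q$ with values in $C^j$. This proves (5).

Finally, $-\phi_{hhh}$ vanishes at $h=0$ and is annihilated by $\partial_q+\mathcal L$, where $\mathcal L=\frac12\partial_h^2+\gamma\phi_h\partial_h+3\gamma\phi_{hh}$. At $q=1$ it equals $2\beta^2g$, with $g=\tau(1-\tau^2)$. On $h\ge0$ we have $|\mathcal Lg|\le Cg$, because $|g_{hh}|\le Cg$ and $|\phi_h|\le C\tau$. Comparison with $2\beta^2e^{\pm C(1-q)}g$ on the half-line proves (6). ∎

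The drift of $X$ is bounded. For $q\ge q_*>0$ its density is therefore bounded below on compact sets [22]. In particular $E\kappa^2\ge c(q_*)>0$.

### C. Reading the temperature

The next lemma says that the law of $(\alpha,|\kappa|)$ at a single level determines $\beta$, even if $\kappa$ is known only up to a factor.

**Lemma 4.** Let $q,\tilde q\ge q_*>0$ satisfy $|q-\tilde q|+|\ell_\beta(q)-\ell_{\tilde\beta}(q)|\le C_0\Delta$. Couple $(\alpha,\kappa)$ at $(\beta,q)$ with $(\tilde\alpha,\tilde\kappa)$ at $(\tilde\beta,\tilde q)$ in any way. If, for some $\lambda\ge0$,
$$E(\alpha-\tilde\alpha)^2+E(|\kappa|-\lambda|\tilde\kappa|)^2\le\eta,$$
then $\Delta\le C\eta^{1/6}$, where $C$ depends also on $q_*$ and $C_0$.

*Proof.* We may assume that $\eta$ is small, and then $c\le\lambda\le C$. By (6), $a=\phi_{hh}(q,h)$ decreases from $a_{\max}$ to $0$ on $h\ge0$. Express $\phi_h$ and $\phi_{hhh}^2$ as functions $\mathsf m(a)$ and $B(a)$, and extend $B$ by zero beyond $a_{\max}$. The function $B$ is Lipschitz, since $B'=2\phi_{hhhh}$. Also
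$$\mathsf m(a)=\int_a^{a_{\max}}\frac{v\,dv}{\sqrt{B(v)}} . \tag{8}$$

Since $a=\beta(1-\tau^2)U_\tau$ and $\mathsf m=U$, Lemma 3 shows that $\mathsf m$ is smooth on a fixed interval starting at $a=0$, with
$$\mathsf m(0)=1,\qquad \mathsf m'(0)=-1/(2\beta).$$
By (5), $\ln(\mathsf m/\tilde{\mathsf m})$ has second derivative $O(\Delta)$ there. Its first derivative at $0$ has modulus at least $c\Delta$. For a small constant $a_0$ we therefore have
$$\Big|\ln\frac{\mathsf m(2a_0)}{\tilde{\mathsf m}(2a_0)}-\ln\frac{\mathsf m(a_0)}{\tilde{\mathsf m}(a_0)}\Big|\ge c\Delta. \tag{9}$$

Let $\Theta=|B-\lambda^2\tilde B|$. The hypothesis gives $E\Theta(\alpha)^2+E\Theta(\tilde\alpha)^2\le C\eta$. The range $a\ge a_0$ corresponds to bounded $h$, where the densities of $X$ and $\tilde X$ are bounded below. As $\Theta$ is Lipschitz, $\rho:=\sup_{a\ge a_0}\Theta\le C\eta^{1/3}$.

By (6), $B(a)$ is comparable to $(a_{\max}-a)_+$ on this range, and likewise for $\tilde B$. Hence $|a_{\max}-\tilde a_{\max}|\le C\rho$. Now compare (8) for $B$ and for $\lambda^2\tilde B$. The region within $C\rho$ of the upper limits contributes $O(\sqrt\rho)$ to each integral. Elsewhere the integrands differ by at most $C\rho(a_{\max}-v)^{-3/2}$. Thus $|\mathsf m-\tilde{\mathsf m}/\lambda|\le C\sqrt\rho$ at $a_0$ and $2a_0$, and (9) gives $\Delta\le C\sqrt\rho$. ∎

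## IV. FROM THE TRAJECTORY TO TAP STATES

Realize the matrices $J$, for all $N$, on one probability space. Almost surely:

- $\|J\|_{\rm op}\le3$ for large $N$;
- (F4) holds for large $N$, for every rational $\beta$ and $\eta$;
- for an independent copy $H'$ of $H$, the quantity $N^{-1}E_{H'}\ln\sum e^{\beta H+\sqrt zH'}$ converges to $P(\sqrt{\beta^2+z})$, locally uniformly in $\beta$ and $z\ge0$.

The last property follows from (F1) and Gaussian concentration. We fix such a realization, so expectations below do not average over $J$.

### A. The centre of a configuration

Let $\sigma\sim\mu$ and let $B$ be an independent Brownian motion in $\mathbb R^N$. Put $y_\delta=\delta\sigma+B_\delta$ and $p_\delta=E[\sigma|y_\delta]$. The vector $p_\delta$ is also the conditional mean given the path of $y$ up to $\delta$. With $Q(\delta)=E\|p_\delta\|^2$, the standard identities for the Gaussian channel [23] are
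$$I(\sigma;y_\delta)=\frac N2\int_0^\delta(1-Q),\qquad Q'(\delta)=\frac1NE\,\|\mathrm{Cov}(\sigma|y_\delta)\|_{\rm HS}^2 . \tag{10}$$

**Lemma 5.** There is $r\in(0,1)$ such that the following holds for rational $\beta\in[\beta_-,\beta_+]$, small $\epsilon$ and large $N$. If $\mu$ is invariant under $\sigma\to-\sigma$ and $f_\beta(\mu)\le\epsilon$, there are $\delta\le C\epsilon$ and an odd $\epsilon^{-5}$-Lipschitz map $\pi:\mathbb R^N\to[-1,1]^N$ such that $m=\pi(y_\delta)$ satisfies
$$Q(\delta)\ge2r,\qquad E\|m-p_\delta\|^2\le C\epsilon^4,\qquad E\mathcal F_\beta(m)\ge P(\beta)-C\epsilon .$$

We call $m$ an *$\epsilon$-centre* of $\sigma$.

*Proof. Step 1: $\mu$ is clustered.* By (F3) there is $\omega>0$ such that $P(\sqrt{\beta^2+z})-P(\beta)\le(\frac14-2\omega)z$ for $0\le z\le1$. Put $z=6\epsilon/\omega$, and let $\mathcal U$ be the set of $\sigma$ with $\mu(|\langle\sigma,\cdot\rangle|\ge\omega)\le e^{-zN}$. We claim that $\mu(\mathcal U)<1/2$.

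Suppose not. The set $\{\mu\le e^{5\epsilon N}G_\beta\}$ has $\mu$-measure at least $3/4$ by Markov's inequality. Let $\nu$ be $\mu$ conditioned on its intersection with $\mathcal U$, and let $\mathcal Z=\nu(e^{\sqrt zH'})$. Then $E\mathcal Z=e^{zN/4}$ and
$$E\mathcal Z^2/(E\mathcal Z)^2\le e^{zN\omega^2/2}+4e^{-zN/2}.$$
The Paley–Zygmund inequality gives $\ln\mathcal Z\ge zN/4-1$ with probability at least $ce^{-zN\omega^2/2}$. Gaussian concentration bounds the probability of an upward deviation $x$ of $\ln\mathcal Z$ by $e^{-x^2/(zN)}$. Hence $E\ln\mathcal Z\ge zN(\frac14-\omega)-o(N)$.

Since $G_\beta(e^{\sqrt zH'})\ge e^{-5\epsilon N}\mathcal Z/4$, we obtain $\omega z\le5\epsilon+o(1)$. This contradicts the choice of $z$.

*Step 2: the overlap is positive.* By Step 1 and symmetry, for a set of $\sigma$ of measure at least $1/2$ we have $\mu(\langle\sigma,\cdot\rangle\ge\omega)\ge e^{-zN}/2$. Sampling from $\mu$ therefore produces a list of $\lceil e^{2zN}\rceil$ configurations such that, with probability at least $1/3$, $\sigma$ has overlap at least $\omega$ with one of them.

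Let $w$ be the first such configuration, or $0$ if there is none. Its entropy is at most $3zN$, and $E\|E[\sigma|w]\|^2\ge\omega^2/9$. By (10),
$$\tfrac\delta2(1-Q(\delta))\le3z+\tfrac1NI(\sigma;y_\delta|w)\le3z+\tfrac\delta2(1-\omega^2/9).$$
Thus $Q(\delta)\ge2r:=\omega^2/18$ for $\delta\ge\delta_0:=108z/\omega^2$.

Put $\eta=\epsilon^5$. Since $Q$ is increasing and bounded by one, we can choose $\delta\in[\delta_0,2\delta_0]$ with
$$Q'(\delta)\le4/\delta_0,\qquad Q(\delta)-Q(\delta-2\eta)\le8\eta/\delta_0. \tag{11}$$

*Step 3: a Lipschitz approximation.* Let $\psi(y)=\ln\mu(e^{y\cdot\sigma})$, so that $p=p_\delta=\nabla\psi(y_\delta)$. Define $\pi(y)$ as the minimizer of $\psi(y-\eta m)+\eta|m|^2/2$ over $m$. It solves $m=\nabla\psi(y-\eta m)$. Hence it is odd, takes values in the cube, and is $1/\eta$-Lipschitz by monotonicity of $\nabla\psi$. Convexity of $\psi$, and comparison of the minimizer with $p$, give
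$$\tfrac\eta2|m-p|^2\le\psi(y_\delta-\eta p)-\psi(y_\delta)+\eta|p|^2 . \tag{12}$$

The density of $y_\delta$ with respect to $B_\delta$ is $e^{\psi-N\delta/2}$, and their relative entropy is $Ng(\delta)$ with $g'=Q/2$. The relative entropy of $y_\delta-\eta\sigma$ with respect to $B_\delta$ is $Ng((\delta-\eta)^2/\delta)$. Jensen's inequality and the variational formula for relative entropy yield
$$E\psi(y_\delta-\eta p)\le E\psi(y_\delta-\eta\sigma)\le N\delta/2+Ng\big((\delta-\eta)^2/\delta\big).$$
Also $E\psi(y_\delta)=N\delta/2+Ng(\delta)$. Inserting these in (12) and using (11),
$$E\|m-p\|^2\le2[Q(\delta)-Q(\delta-2\eta)]+\eta/\delta\le C\epsilon^4 .$$

*Step 4: the TAP free energy.* Let $\nu_y$ be the posterior law and $S$ the entropy. Since $I(\sigma;y_\delta)\le N\delta/2$,
$$N^{-1}E[\beta\nu_y(H)+S(\nu_y)]\ge P(\beta)-\epsilon-\delta/2-o(1).$$
By (10) and (11), $l$ independent samples from $\nu_y$ satisfy the constraints of (F4) around $p$ with probability tending to one. The Gibbs variational principle then bounds the left side by $E\mathcal F_\beta(p)+o(1)$.

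By Lemma 3, $|\partial_m\phi^*|\le C\ln(C/(1-|m|))$, so $\phi^*$ is $\frac12$-Hölder in $m$. It is also Lipschitz in $q$. Hence $|\mathcal F_\beta(m)-\mathcal F_\beta(p)|\le C\|m-p\|^{1/2}$, which completes the proof. ∎

We construct all centres along the trajectory with the same $B$. Then
$$E\|m\|^2\ge r,\qquad E\langle m,m'\rangle\ge r \tag{13}$$
whenever $m,m'$ are centres at the same time, or are $\epsilon$-centres at times at most $\epsilon^{10}$ apart, provided the accuracies are small.

The first bound is immediate. For the second, suppose $\delta'\le\delta$ and put $m''=\pi'(\delta'\sigma+B_{\delta'})$. This is a function of the path of $y$ up to $\delta$, so $E\langle p_\delta,m''\rangle=E\langle\sigma,m''\rangle$. At equal times $m''=m'$. Otherwise $E\|\sigma-\sigma'\|^2\le4\epsilon^{10}$, and so $E\|m'-m''\|^2\le C\epsilon^2$. In both cases $E\langle m,m'\rangle$ is close to $E\langle\sigma',m'\rangle=E\langle p'_{\delta'},m'\rangle$. This in turn is close to $E\|p'_{\delta'}\|^2\ge2r$.

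### B. Revealing the trajectory gradually

Extend the dynamics to negative times as the stationary process at $\beta=0$. For $u\le T$, let $\mathcal G_u$ be generated by the trajectory up to $u$. For $T\le u\le T+1$, add $B$ up to time $u-T$, and keep the filtration constant afterwards.

Given finitely many centres $m^x$, put $m^x_u=E[m^x|\mathcal G_u]$. The squared norm of $m_u^x$ is the mean overlap of two clones separated at $u$, as in [24]. By symmetry, $m^x_{-\infty}=0$.

**Lemma 6.** There is $L$, independent of $N$ and of the schedule, such that for $|v|=1$ and $u<u'$,
$$E\big[(v\cdot(m^x_{u'}-m^x_u))^2\,\big|\,\mathcal G_u\big]\le L\int_u^{u'}e^{2\min(s,0)}ds. \tag{14}$$
Moreover $\mathrm{Var}\langle m^x_u,m^y_u\rangle\to0$ as $N\to\infty$.

The constant $L$ may depend on $T$, $\bar\beta$ and the accuracies of the centres. It will not enter the final bounds.

*Proof.* Let $D_iF$ be the change of $F$ when spin $i$ is flipped, and put $|\nabla F|^2=\sum_i(D_iF)^2$. Let $\mathcal A=\sum_jc_jD_j$ be the generator. If $(\partial_s+\mathcal A)F=0$, a computation of Bakry–Émery type gives
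$$(\partial_s+\mathcal A)|\nabla F|^2=2|\nabla F|^2+\sum_{i\ne j}\Big[c_j(D_iD_jF)^2-2D_iF\,D_ic_j\,(D_jF+D_iD_jF)\Big].$$

Since $\ln c_j$ is Lipschitz in the local field, $|D_ic_j|\le Lc_j|J_{ij}|$. Completing the square and using $\sum_jJ_{ij}^2\le9$, the terms with $D_iD_jF$ sum to at least $-L|\nabla F|^2$. For $i\ne j$, $D_ic_j$ equals $J_{ij}$ times bounded factors depending on $i$ and on $j$ separately, plus $O(J_{ij}^2)$. This matrix has bounded operator norm. The right side is therefore at least $-L|\nabla F|^2$, and it is at least $2|\nabla F|^2$ when $\beta=0$.

It follows that taking a conditional expectation back to time $s$ multiplies $\sup|\nabla F|^2$ by at most $Le^{2\min(s,0)}$. The rates are at most one, so $|\nabla F|^2$ also bounds the rate of quadratic variation of the corresponding martingale.

Apply this to $F(\sigma)=E_B[v\cdot\pi(\delta\sigma+B_\delta)]$. Here
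$$D_iF=E_B\big[v\cdot\pi\;\big(e^{-2\sigma_iB_{\delta,i}-2\delta}-1\big)\big].$$
The factors in parentheses are centered and orthogonal. Bessel's inequality and the Gaussian Poincaré inequality give $|\nabla F|\le L$. This proves (14) up to time $T$. After $T$ it follows from the Lipschitz property of $\pi$.

For the last claim, note that $|\nabla F|\le L$ implies $|F(\sigma)-F(\sigma')|\le L|\sigma-\sigma'|$. Indeed, among $j$ spins that remain to be flipped, one changes $F$ by at most $L/\sqrt j$. Thus $\langle m^x_u,m^y_u\rangle$ is an $LN^{-1/2}$-Lipschitz function of two configurations and two values of $B$. Its fluctuations due to $B$ vanish by the Poincaré inequality.

Its mean over $B$ can be approximated, to any fixed uniform accuracy, by a function $F(\sigma(s_1),\sigma(s_2))$, $s_1\le s_2$, that changes by $O(1/N)$ under a single flip. By the gradient bound, the conditional variance of $F$ given $\sigma(s_1)$ is $O(1/N)$. Its conditional mean has gradient $O(N^{-1/2})$, and so also has variance $O(1/N)$. ∎

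## V. THE EFFECTIVE SINGLE-SITE PROCESS

We now replace the couplings by Gaussian fields. The uniform concentration over many nearly orthogonal replicas used here is an idea of Subag, developed further by Huang and Sellke [25].

Fix weights $w\in[0,1]^n$ and a covariance matrix $\Sigma$. For a law $\varrho$ on $[-2,2]^n$, let $\mathcal C(\varrho)$ be the maximum of $E\sum_xw_xv^xg^x$ over couplings of $v\sim\varrho$ with $g\sim N(0,\Sigma)$.

**Lemma 7.** Almost surely, for all $n,w,\Sigma$ and $\eta>0$ there is $\eta'>0$ such that the following holds for large $N$. Let $\nu$ be a law on $n$-tuples of vectors in $[-2,2]^N$, with site marginals $\nu_i$. Suppose that, with probability at least $1-\eta'$, two independent samples satisfy
$$|\langle v^x,v^y\rangle-\Sigma_{xy}|\le\eta',\qquad|\langle v^x,\tilde v^y\rangle|\le\eta'\quad\text{for all }x,y. \tag{15}$$
Then
$$\frac1N\sum_xw_x\,\nu(H(v^x))\le\frac1N\sum_i\mathcal C(\nu_i)+\eta.$$

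*Proof.* By continuity it suffices to treat countably many $w,\Sigma$. Constants in this proof may depend on $n$.

Kantorovich duality gives $\mathcal C(\varrho)=\inf_F[\varrho(F)+EF^*(g)]$, where $F$ is Lipschitz and $F^*(g)=\max_v[\sum w_xv^xg^x-F(v)]$. The function $\mathcal C$ is continuous on a compact set of laws. Hence a finite family $\mathcal S$ of functions attains the infimum to within $\eta/4$ for all $\varrho$.

Fix $(F_i)\in\mathcal S^N$ and put $\Xi(v)=N^{-1}[\sum_xw_xH(v^x)-\sum_iF_i(v_i)]$. Compare $\sum w_xH(v^x)$ with $\sum w_xv^x\cdot g^x$, where the $g_i$ are independent with law $N(0,\Sigma)$. For two points satisfying the first constraint in (15), the increment variance of the second process exceeds that of the first by
$$N\sum_{x,y}w_xw_y(\Sigma_{xy}-\langle v^x,\tilde v^y\rangle)^2+O(N\eta').$$
Apply the Sudakov–Fernique inequality on an $\eta'$-net, absorbing the error by independent Gaussian variables of variance $CN\eta'$. For small $\eta'$, the expected maximum of $\Xi$ under this constraint is at most $N^{-1}\sum_iEF_i^*(g)+\eta/4$.

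The same bound holds for the expected maximum of $l^{-1}\sum_{j\le l}\Xi(v^{(j)})$ over $l$-tuples that satisfy (15) pairwise. Each such average has variance at most $C(l^{-1}+\eta'^2)/N$. For large $l$ and small $\eta'$, a deviation $\eta/4$ of the maximum has probability at most $(2|\mathcal S|)^{-N}$. So almost surely, for large $N$, no such deviation occurs for any $(F_i)$.

Choose $F_i$ nearly optimal for $\nu_i$ and evaluate at $l$ independent samples from $\nu$. They violate (15) with probability at most $l^2\eta'$, which costs at most $\eta/4$ for small $\eta'$. ∎

Consider a fixed number of $\epsilon_x$-centres $m^x$ at fixed rational inverse temperatures $\beta_x$. By (14), along a subsequence $E\langle m^x_u,m^y_u\rangle$ converges to a Lipschitz function $K_{xy}(u)$ with $K_{xy}(-\infty)=0$. Write $q_x=K_{xx}$.

**Proposition 8.** There is a filtered probability space carrying $[-1,1]$-valued martingales $M^x$ and a continuous centered Gaussian process $(Z^x)$, with increments independent of the past, such that
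$$EM^x_uM^y_u=EZ^x_uZ^y_u=K_{xy}(u).$$
If $\hat M^x$ is the Parisi martingale at $\beta_x$ driven by $Z^x$, then
$$R_x(u):=E(M^x_u-\hat M^x_u)^2\le C\epsilon_x .$$

*Proof.* Let $M^x_u$ be the coordinate of $m^x_u$ at a uniformly random site, the same for all $x$. Pass to a subsequence along which its joint laws at rational times converge, and along which $EH(m^x)/N\to e_x$.

Take a finite grid of times. Since $H$ is quadratic, $EH(m^x)$ is the sum of the expected values of $H$ on the martingale increments. By Lemma 6, with probability tending to one, the conditional law of each increment satisfies (15), with $\Sigma$ the increment of $K$.

Given the past, the site and the increment of $M$, draw an increment of $Z$ from the optimal coupling in Lemma 7. It is Gaussian and independent of the past, and $M$ remains a martingale. Hence $\sum w_xE[M^x_\infty Z^x_\infty]\ge\sum w_xe_x-o(1)$.

Let $N\to\infty$ and then refine the grid, taking weak limits at rational times. The martingale and independence properties pass to the limit, and the processes extend to all times by continuity of $K$.

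The joint laws with these properties and the given law of $M$ form a compact convex set. For every $w\ge0$ it contains a law satisfying the last inequality without error. By the separation theorem, it contains one with $E[M^x_\infty Z^x_\infty]\ge e_x$ for all $x$ simultaneously.

Finally, $\|m^x\|^2\to q_x(\infty)$ in probability and $E(M_u^x)^2=q_x(u)$. Lemma 5 and (F1) show that the left side of (4) is at least $\phi(0,0)-C\epsilon_x$. Thus $R_x(\infty)\le C\epsilon_x$. The function $R_x$ is increasing, because $M^x-\hat M^x$ is a martingale. ∎

## VI. RIGIDITY OF THE HIERARCHY

We work in the space of Proposition 8. Call $x$ an *$\epsilon$-state* if $q_x(\infty)\ge r$ and $R_x(\infty)\le\epsilon$. Its *level* is $\ell_x(u)=\ell_{\beta_x}(q_x(u))$. By Lemma 2 we can fix $\ell_*>0$ such that $\ell_x\le4\ell_*$ implies $q_x<r^2/4$.

For an increasing function $F$, write $F[u,u']=F(u')-F(u)$. Derivatives in $u$ exist almost everywhere and are denoted by dots. Put
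$$W_{xy}=E(\alpha_x-\alpha_y)^2,\qquad V_{xy}=E\big[\kappa_x^2\dot q_x+\kappa_y^2\dot q_y-2\kappa_x\kappa_y\dot K_{xy}\big]\ge0 .$$
At each time $\sqrt W$ is a pseudometric on states, and $V$ is the mean rate of quadratic variation of $\alpha_x-\alpha_y$.

### A. Two states

**Lemma 9.** For small $\epsilon$, any two $\epsilon$-states satisfy the following for all $u\le u'$.

(a) We have $|\ell_x-\ell_y|\le\sqrt W+C\epsilon^{1/3}$ and
$$W(u)+\int_u^{u'}V\le C\big(W(u')+\epsilon^{2/3}\big).$$

(b) If $\ell_x(u)\ge\ell_*$ and $W(u)\ge\sqrt\epsilon$, then, for a constant $C_1\ge1$,
$$q_x[u,u']\le C_1W(u')+C_1\frac{(R_x+R_y)[u,u']}{W(u)^2}.$$

(c) If $K_{xy}(\infty)\ge r$, then $W(u)\le C\sqrt\epsilon$ whenever $\min(\ell_x,\ell_y)(u)\le4\ell_*$.

Part (b) says that two states which have begun to separate must go on separating, unless one of them pays in $R$.

*Proof.* By (3), the derivative of $E\hat M^x\hat M^y$ is $E[\alpha_x\alpha_y]\dot K$. That of $EM^xM^y$ is $\dot K$. The Cauchy–Schwarz inequality for martingale increments gives
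$$|1-E\alpha_x\alpha_y|\,|\dot K|\le C\Big(\sqrt{\dot R_x\dot q_y}+\sqrt{\dot R_y\dot q_x}\Big).$$
For $y=x$ this reads $(1-E\alpha_x^2)^2\dot q_x\le C\dot R_x$. Combining the three inequalities with $\dot K^2\le\dot q_x\dot q_y$, we get
$$W|\dot K|\le C\Big(\sqrt{\dot R_x\dot q_y}+\sqrt{\dot R_y\dot q_x}\Big). \tag{16}$$
Also $\int(1-E\alpha_x^2)^2dq_x\le C\epsilon$, and $E\alpha_x^2$ is Lipschitz in $q_x$. Hence $|1-E\alpha_x^2|\le C\epsilon^{1/3}$ at all times. By (3), $E\alpha_x=1-\ell_x+O(\epsilon^{1/3})$, which proves the first claim of (a).

Put $\xi=\ell_x-\ell_y$ and $Y=\alpha_x-\alpha_y+\xi\alpha_x^2$. Then
$$E[Y(\alpha_x+\alpha_y)]=\xi\,E[\alpha_x^2(\alpha_x+\alpha_y)]+O(\epsilon^{1/3}),$$
and the coefficient of $\xi$ is at least $1/2$. It follows that $\Omega=EY^2+\epsilon^{2/3}$ is comparable to $W+\epsilon^{2/3}$, and that $\xi^2\le C\Omega$. By (3),
$$dY=(1+2\xi\alpha_x)\kappa_x\,dZ^x-\kappa_y\,dZ^y+(\alpha_y^2-\alpha_x^2)\,d\ell_y+\xi(\kappa_x^2\,dq_x-2\alpha_x^3\,d\ell_x).$$
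Therefore $\dot\Omega\ge\frac12V-C\Omega(\dot q_x+\dot q_y)$. Gronwall's inequality completes (a).

For (b), insert (16) into the definition of $V$ and apply the Cauchy–Schwarz and Young inequalities:
$$V\ge\tfrac12E\kappa_x^2\,\dot q_x-C(\dot R_x+\dot R_y)/W^2 .$$
On $[u,u']$ we have $E\kappa_x^2\ge c$, and $W\ge cW(u)$ by (a). Integrate and use (a) again.

For (c), (16) gives $\int W|\dot K|\le C\sqrt\epsilon$. After $K$ first reaches $r/2$, its remaining variation is at least $r/2$. So $W\le C\sqrt\epsilon$ at some later time. At that time $q_x,q_y\ge r^2/4$, and both levels exceed $4\ell_*$. Part (a) carries the bound to all earlier times. ∎

### B. A chain of states

**Lemma 10.** Let $k>2$ and let $\epsilon$ be small. Let $0,1,\dots,n$ be $\epsilon$-states with $K_{x,x+1}(\infty)\ge r$ and $\ln n\le\epsilon^{-1/k}$. If $\ell_0(u_0)=2\ell_*$, then $W_{0n}(u_0)\le\epsilon^{1/k}$.

*Proof.* Choose an integer $p$ and a number $k'$ with $2+1/p<k'<k$. Set
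$$\theta=\epsilon^{1/k'},\qquad\theta_1=10^{-3}9^{-p}\theta,\qquad b=4C_1\theta^{-1/p}\theta_1^{-2}.$$
As $\epsilon\to0$, the quantities $\theta\ln n$, $b\epsilon$ and $\sqrt\epsilon/\theta_1$ all tend to zero.

A *segment* is a set of consecutive states. It is *wide at $u$* if its diameter for $\sqrt{W(u)}$ is at least $\sqrt\theta$. By Lemma 9(c), neighbours are within $\sqrt{\theta_1}$ of each other while one of them has level at most $4\ell_*$.

*Halving step.* Suppose a segment $I$ is wide at $u$, and all its levels at $u$ lie in $[\ell_*,4\ell_*]$. We claim that a subsegment $I'$ of one of its halves is wide at some $u'\ge u$, and that
$$q_x[u,u']\le4C_1\theta+bR_x[u,u']\qquad\text{for all }x\in I'. \tag{17}$$

For $x\in I$, let $u_x$ be the first time $u'$ at which (17) is an equality. It exists because $q_x[u,\infty]\ge r-r^2/4$, while $\theta$ and $b\epsilon$ are small.

The two halves share their middle state, so one of them, $I_0$, has diameter at least $\sqrt\theta/2$ at time $u$. For $i\le p$ we construct nested segments $I_i$ with diameter at least $3^{-i}\sqrt\theta/2$ at time $u$.

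Given $I_i$, let $x\in I_i$ minimize $u_x$, and put $L_i=q_x[u,u_x]$. If $I_i$ is wide at $u_x$, the claim holds with $I'=I_i$ and $u'=u_x$.

Otherwise choose $z\in I_i$ whose distance from $x$ at time $u$ is at least half the diameter of $I_i$. Let $I_{i+1}$ be the largest subsegment containing $z$ whose members are all at distance at least $\sqrt{\theta_1}$ from $x$. Its end on the side of $x$ is within $2\sqrt{\theta_1}$ of $x$. Its diameter is therefore at least one third that of $I_i$.

For $y\in I_{i+1}$, Lemma 9(b) gives
$$L_i\le C_1\theta+C_1\theta_1^{-2}(R_x+R_y)[u,u_x].$$
Since $L_i=4C_1\theta+bR_x[u,u_x]$, the terms with $\theta$ and $R_x$ are each at most $L_i/4$. Hence $bR_y[u,u_x]\ge\theta^{-1/p}L_i$. As $u_y\ge u_x$, this implies $L_{i+1}\ge\theta^{-1/p}L_i$.

If the construction did not stop, we would get $L_p\ge\theta^{-1}L_0\ge4$. This is impossible because $q\le1$, and the claim follows.

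*Iteration.* Suppose $W_{0n}(u_0)>\theta$. Take the segment from $0$ to the first state at distance at least $\sqrt\theta$ from $0$. It is wide, and by Lemma 9(a,c) its levels at $u_0$ lie in $[\ell_*,3\ell_*]$.

Apply the halving step repeatedly. Summing (17), after $j\le\lceil\log_2n\rceil$ steps the level of each remaining state has increased by at most $\beta_+(4C_1\theta j+b\epsilon)<\ell_*$. So the hypothesis of the step remains valid. We end with a wide segment of at most two states, with levels at most $4\ell_*$. This contradicts Lemma 9(c). Thus $W_{0n}(u_0)\le\theta\le\epsilon^{1/k}$. ∎

### C. Proof of Theorem 1

Fix a realization of the disorder with the almost sure properties above. Take any sequence of sizes, schedules and times that satisfies the three hypotheses. It suffices to bound $|\beta(s)-\beta(s')|$ along a subsequence, with a uniform constant.

Cover $[s,s']$ by a grid with a number of points independent of $N$ and spacing at most $\epsilon_1^{10}$. Pass to a subsequence along which the values of $\beta$ at the grid times converge. Replace each limit by a rational number in $[\beta_-,\beta_+]$ within $\epsilon$ of it. Since $f_\beta(\mu)$ is $3$-Lipschitz in $\beta$, this increases $f$ by at most $6\epsilon$.

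Form a chain consisting of a $7\epsilon$-centre at $s$, the $7\epsilon_1$-centres at all grid times, and a $7\epsilon$-centre at $s'$. Its length can be taken to satisfy $\ln n\le2\epsilon_1^{-1/k}$. By (13) and Proposition 8 it yields $C\epsilon_1$-states whose neighbours have overlap at least $r$. The two ends, $x=0$ and $y=n$, are $C\epsilon$-states.

Choose $u_1<u_0$ with $\ell_x(u_1)=\ell_*$ and $\ell_x(u_0)=2\ell_*$. Lemma 10, with an exponent in $(2,k)$, makes $W_{xy}(u_0)$ as small as we wish when $\epsilon_0$ is small.

From now on we use only the two ends, with their better accuracy. Since $q_x[u_1,u_0]\ge\ell_*/\beta_+$, Lemma 9(b) forces $W_{xy}(u_1)\le C\sqrt\epsilon$. By Lemma 9(a),
$$\sup_{u\le u_1}W_{xy}+\int_{-\infty}^{u_1}V_{xy}\le C\sqrt\epsilon .$$

Let $\Delta=|\beta_x-\beta_y|$. We may assume $\Delta\ge\epsilon^{1/4}$. The set of times with $\ell_x\in[\ell_*/2,\ell_*]$ has $dq_x$-measure at least $c$. By Markov's inequality and Lemma 2, it contains a time at which
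$$\dot q_x>0,\qquad V_{xy}\le C\sqrt\epsilon\,\dot q_x,\qquad|\ell_{\beta_x}(q_x)-\ell_{\beta_y}(q_x)|\le C\Delta .$$
At that time $|\ell_x-\ell_y|\le C\epsilon^{1/4}$, so both $q_x$ and $q_y$ are bounded below. The lower bound on $\gamma$ then gives $|q_x-q_y|\le C\Delta$. With $\lambda=(\dot q_y/\dot q_x)^{1/2}$ we also have
$$E(|\kappa_x|-\lambda|\kappa_y|)^2\le V_{xy}/\dot q_x\le C\sqrt\epsilon .$$
Lemma 4 with $\eta=C\sqrt\epsilon$ gives $\Delta\le C\epsilon^{1/12}$. ∎

## VII. CONCLUSIONS

In the thermodynamic limit, no heat-bath cooling of the SK model follows the equilibrium curve through the spin-glass phase with an error that is a power of the cooling time. This gives a rigorous instance of the logarithmic slowness that Rizzo associated with FRSB, without assuming that a replica solution describes the dynamics. No barrier growing with $N$ is involved. The logarithm counts the doublings needed to pass from the levels that move in one sweep to those that must move when the temperature changes.

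The exponent $2$ in Theorem 2(a,b) is that of the $A_3$ singularity. We have not shown that it is attained, or even that the lag vanishes under infinitely slow cooling. The exponent $12$ in Theorem 2(c) is not optimized, and the exceptional set there may contain any one prescribed temperature.

Two extensions remain open. One is to durations that grow with $N$, which the estimates of Lemma 6 do not cover. The other is to the discontinuous models of [2], where the candidate asymptotic state lies above equilibrium and the variational stability of Lemma 1 is not available.
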